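\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Xo}{\mathbb{X}^{\circ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\Sm}{\mathrm{Sm}}

\title{Passivity-Preserving Hybrids of Monotone Learning Rules\\ in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\delta$-passive learning rule leads a large population to the Nash equilibria of every contractive game. Recent work found two convex cones of hybrid rules with this property by adding the switching rates of canonical rules. We ask which ways of combining rules preserve it. We treat monotone rules, continuous or not, whose flow is a monotone map of the payoffs. If such a rule is $\delta$-passive, it maximizes payoff gain minus a convex switching cost. For rules of this form we prove that weak $\delta$-passivity, in which dissipation need not be strict, holds exactly when the cost of a flow never falls as an interior state moves along that flow. Our main theorem characterizes all continuous schemes that combine these rules state by state and preserve weak $\delta$-passivity: they are the schemes that combine costs one direction at a time, in an order-preserving way. Adding costs is such a scheme, and it also preserves strict dissipation. Hence all monotone $\delta$-passive rules form a single convex cone under cost addition, for any number of strategies. In contrast, with three or more strategies, every cone of such rules under rate addition is nowhere dense among them.
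\end{abstract}

\section{Introduction}

In a population game, many agents revise their strategies according to a learning rule, and a payoff mechanism responds to their aggregate choices~\cite{San}. Hofbauer and Sandholm~\cite{HS} proved that several canonical classes of rules converge to the Nash equilibria of contractive games. Fox and Shamma~\cite{FS} traced these results to one property of the rule, $\delta$-passivity, which also yields convergence under suitable dynamic payoff mechanisms~\cite{AM}. A designer who knows that the rule is $\delta$-passive needs to know little else about it.

\subsection{Preserving Passivity When Rules Are Combined}

Agents may combine several behaviors. The usual model of this, due to Sandholm~\cite{San2}, is a hybrid rule whose switching rates are a weighted sum of the rates of other rules. Cert\'orio, Chang, Martins, Nuzzo and Shoukry~\cite{CCMNS} posed the problem of characterizing convex cones of $\delta$-passive hybrids. They extended $\delta$-passivity to discontinuous rules, found two such cones generated by canonical rules, and merged them when there are two strategies.

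The difficulty can be seen in the smooth test of Park, Shamma and Martins~\cite{PSM}. A storage function $S$ must satisfy $\nabla_xS'\,\nabla_pS\le 0$, where $x$ is the state and $p$ the payoff vector. This condition is quadratic in $S$, so a sum of rules produces cross terms of unknown sign. Other work establishes $\delta$-passivity for particular rules, such as pairwise comparison with restricted strategy-dependent revision rates~\cite{KM} and target projection~\cite{AS}. Counterclockwise dissipativity handles much larger cones of rules, but the only memoryless mechanisms that it covers are potential games; see~\cite{JM}.

We treat the operation that combines the rules as the unknown. Our main tool is the convex conjugate of the storage function, which turns the quadratic condition into a linear one.

Several ingredients have precedents. Mertikopoulos and Sandholm~\cite{MS} derive dynamics by maximizing payoff gain minus a quadratic cost of motion, and Zusai~\cite{Zus} builds Lyapunov functions from the switching costs of individual agents. Conditions on how a cost of motion varies with the state appear in the theory of rate-independent systems~\cite{MR}. Adding conjugates is the classical infimal convolution~\cite{Roc}, known for networks as parallel addition~\cite{AD}. Gardner, Hug and Weil~\cite{GHW} classify operations on convex sets that act one subspace at a time. There this property is an axiom, whereas here passivity forces it.

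\subsection{Contributions and Structure of the Paper}

All our results concern monotone rules. These include best response and the pairwise comparison and separable excess payoff rules with nondecreasing rates. We obtain the following.
\begin{itemize}
\item[(i)] A necessary and sufficient test for weak $\delta$-passivity that is linear in the switching cost (Theorem~\ref{thm:test}).
\item[(ii)] An addition under which all monotone $\delta$-passive rules form one convex cone (Theorem~\ref{thm:cone}).
\item[(iii)] A characterization of the continuous, state-by-state schemes that preserve weak $\delta$-passivity (Theorem~\ref{thm:main}).
\item[(iv)] A proof that, with three or more strategies, every cone for the usual addition misses an open dense set of monotone weakly $\delta$-passive rules (Theorem~\ref{thm:thin}).
\end{itemize}

Sections~\ref{sec:frame} and~\ref{sec:pass} set up the model and introduce switching costs. We formulate the problem in \S\ref{sec:prob}, state the results in \S\ref{sec:main} and prove them in \S\ref{sec:proofs}. In \S\ref{sec:types} we derive cost addition from a population with several types of agents. The Appendix proves an approximation lemma.

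\section{Framework}\label{sec:frame}

A single population has $n\ge2$ strategies. Its state $x$ lies in the simplex $\X=\{x\in\R^n_{\ge0}:\mathbf 1'x=1\}$, and $p\in\R^n$ is the payoff vector.

\paragraph{Notation.} We write $\Xo$ for the relative interior of $\X$ and $\E=\{v\in\R^n:\mathbf 1'v=0\}$ for the space of flows. The set of best responses is $\B(p)=\arg\max_{y\in\X}p'y$. Norms are Euclidean, $e_i$ is the $i$-th unit vector and $[a]_\pm=\max(\pm a,0)$. For a convex function $f$ on $\E$, $f^*$ is its conjugate and $\partial f$ its subdifferential. We use standard convex analysis~\cite{Roc} freely.

\subsection{Learning Rules and Solutions}

A learning rule specifies the rate $\mathcal T_{ij}(x,p)\ge0$ at which agents switch from $i$ to $j$. It generates the flow
\[
\mathcal V_i(x,p)=\sum_{j=1}^n\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).
\]
To allow discontinuities, we write the evolutionary dynamics model as
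\begin{equation}\tag{EDM}
\dot x(t)\in\V(x(t),p(t))\quad\text{for almost all }t\ge0 .
\end{equation}
The map $\V$ is upper semicontinuous. Its values are nonempty compact convex subsets of $\E$, and each $v\in\V(x,p)$ has $v_i\ge0$ when $x_i=0$. For a continuous rule $\V=\{\mathcal V\}$, and for a rule with a best response component $\V$ is the Filippov map used in~\cite{CCMNS}. We identify rules that have the same $\V$.

Payoff trajectories and solutions are locally absolutely continuous. Solutions in $\X$ exist from every initial state, also when $p$ is a continuous function of $(t,x)$~\cite[Ch.~4]{AC}.

\begin{definition}[Monotone rule]
A rule is \emph{monotone} if $(v-w)'(p-q)\ge0$ whenever $v\in\V(x,p)$ and $w\in\V(x,q)$.
\end{definition}

For instance, under a monotone rule, raising the payoff of one strategy cannot reduce the net flow into it.

\section{$\delta$-Passivity and Switching Costs}\label{sec:pass}

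\begin{definition}[$\delta$-Passivity]\label{def:pass}
A rule is \emph{weakly $\delta$-passive} if there are a locally Lipschitz storage function $S:\X\times\R^n\to[0,\infty)$, vanishing exactly when $x\in\B(p)$, and a continuous $P:\X\times\R^n\to[0,\infty)$ such that
\begin{equation}\label{eq:diss}
\frac{d}{dt}S(x,p)\le\dot x'\dot p-P(x,p)
\end{equation}
almost everywhere, for every payoff trajectory and every solution. It is \emph{$\delta$-passive} if, in addition, $P$ vanishes exactly when $x\in\B(p)$.
\end{definition}

The second notion is the one introduced in~\cite{CCMNS}. A Lipschitz game $p=\mathcal F(x)$ is \emph{contractive} if $(x-y)'(\mathcal F(x)-\mathcal F(y))\le0$ on $\X$. In such a game $\dot x'\dot p\le0$, so under a $\delta$-passive rule the storage decreases to zero and the state approaches the set of Nash equilibria.

\subsection{Storage Functions and Costs}

Let $\Sb$ be the set of locally Lipschitz functions $S:\X\times\R^n\to[0,\infty)$ that are convex in $p$ and vanish exactly when $x\in\B(p)$. We give $\Sb$ the topology of locally uniform convergence. Part (a) of the next proposition is a nonsmooth form of the gradient condition in~\cite{PSM}.

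\begin{proposition}\label{prop:rules}
(a) If a monotone rule is weakly $\delta$-passive with storage function $S$, then $S\in\Sb$ and $\V=\partial_pS$. In particular, $S$ is unique.

(b) For each $S\in\Sb$, the map $\V=\partial_pS$ defines a monotone rule whose flows are generated by locally bounded switching rates. Solutions that start in $\Xo$ stay in $\Xo$, and
\begin{equation}\label{eq:rec}
S(x,p+q)\le S(x,p)\quad\text{whenever }x\in\B(q).
\end{equation}
\end{proposition}

The proof is in \S\ref{sec:proofs}. From now on we refer to members of $\Sb$ as rules, and we let $\Pb\subset\Sb$ be the set of weakly $\delta$-passive ones. Thus $\Pb$ contains every monotone $\delta$-passive rule. By~\eqref{eq:rec}, adding a multiple of $\mathbf 1$ to $p$ leaves $S$ unchanged, so we may take payoffs in $\E$.

\begin{definition}[Switching cost]
The \emph{switching cost} of $S\in\Sb$ is
\[
R(x,v)=\sup_{p\in\E}\big(p'v-S(x,p)\big)\in[0,\infty],\qquad x\in\X,\ v\in\E .
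\]
\end{definition}

By conjugacy, the population chooses the flow that maximizes payoff gain minus cost:
\[
\V(x,p)=\arg\max_{v\in\E}\big(p'v-R(x,v)\big).
\]

\subsection{Canonical Monotone Rules}

\begin{example}[Best response]\label{ex:br}
Suppose agents using strategy $i$ switch to a best response at rate $\lambda_i>0$. With $M(p)=\max_jp_j$, this rule is
\[
S^\lambda(x,p)=\sum_i\lambda_ix_i\big(M(p)-p_i\big).
\]
Its cost $R^\lambda(x,v)$ is zero if $v_i\ge-\lambda_ix_i$ for all $i$, and infinite otherwise. Almost everywhere, $\frac{d}{dt}M(p)=y'\dot p$ for all $y\in\B(p)$. Differentiating $S^\lambda$ therefore gives~\eqref{eq:diss} with $P=\sum_i\lambda_i^2x_i(M(p)-p_i)$, so the rule is $\delta$-passive.
\end{example}

\begin{example}[Pairwise comparison and excess payoff]\label{ex:canon}
Let each $\psi_j$ be continuous, nondecreasing and positive exactly on $(0,\infty)$, with $\psi_j=0$ elsewhere. Let $\Psi_j(t)=\int_0^t\psi_j$. The rules $\mathcal T_{ij}=\psi_j(p_j-p_i)$ and $\mathcal T_{ij}=\psi_j(p_j-x'p)$ are $\delta$-passive~\cite{HS,FS}, with storage functions
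\[
\sum_{i,j}x_i\Psi_j(p_j-p_i)\qquad\text{and}\qquad\sum_j\Psi_j(p_j-x'p).
\]
Both belong to $\Sb$. Smith's rule is $S^{\Sm}=\frac12\sum_{i,j}x_i[p_j-p_i]_+^2$. Its flow is globally Lipschitz in $p$, uniformly in $x$. Hence its cost $R^{\Sm}(x,\cdot)$ is strongly convex, uniformly in $x$.
\end{example}

\section{Hybridization Schemes and Main Problem}\label{sec:prob}

Let $\C$ be the set of closed convex functions $r:\E\to[0,\infty]$ that vanish at $0$, are finite near $0$, and grow superlinearly. Equivalently, $r^*$ is finite, vanishes at $0$ and is positive elsewhere. Convergence in $\C$ means locally uniform convergence of the conjugates.

For $x\in\Xo$, the cost $R(x,\cdot)$ belongs to $\C$, and knowing it is the same as knowing the whole map $p\mapsto\V(x,p)$. The next definition lets a hybrid use all of this information about its components at the current state.

\begin{definition}[Hybridization scheme]
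A \emph{scheme} is a continuous map
\[
H:\Xo\times\C^m\to\C,\qquad(x,r_1,\dots,r_m)\mapsto H_x(r_1,\dots,r_m),
\]
that turns rules into rules. That is, for all $S_1,\dots,S_m\in\Sb$ there is $S\in\Sb$, called their \emph{hybrid}, whose cost satisfies
\[
R(x,\cdot)=H_x\big(R_1(x,\cdot),\dots,R_m(x,\cdot)\big),\qquad x\in\Xo .
\]
\end{definition}

For weights $\alpha_k>0$, two schemes will be of special interest. \emph{Rate addition} is the hybrid $\mathcal T=\sum_k\alpha_k\mathcal T^k$ of~\cite{San2,CCMNS}, for which $S=\sum_k\alpha_kS_k$. \emph{Cost addition} is $R=\sum_k\alpha_kR_k$, for which
\begin{equation}\label{eq:infconv}
S(x,p)=\min\Big\{\sum_k\alpha_kS_k(x,p^k):\ \sum_k\alpha_kp^k=p\Big\}.
\end{equation}
Under rate addition, the components see the same payoffs and their flows are added. Under cost addition, they produce the same flow and their payoffs are added.

\begin{quote}
\textbf{Main Problem:} \emph{Determine all schemes that preserve weak $\delta$-passivity.}
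\end{quote}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:test}
A rule $S\in\Sb$ is weakly $\delta$-passive if and only if its cost satisfies
\begin{equation}\label{eq:C}
R(x+\tau v,v)\ge R(x,v)\qquad\text{whenever }\tau>0\text{ and }x,\ x+\tau v\in\Xo .
\end{equation}
\end{theorem}

In words, sustaining a flow must never make that flow cheaper. The test involves neither payoffs nor derivatives.

\begin{example}
Let $c:\X\times\E\to[0,\infty)$ be locally Lipschitz and convex in $v$, with $c(x,v)=o(\|v\|)$ as $v\to0$. Then
\[
S(x,p)=\max_{y\in\X}\big(p'(y-x)-c(x,y-x)\big)
\]
belongs to $\Sb$, and its cost is $c+R^{\mathbf 1}$. It is weakly $\delta$-passive whenever $c$ satisfies~\eqref{eq:C}. The choice $c=\frac12\|v\|^2$ gives the target projection rule of~\cite{AS}. One may add terms $[g(x)'v]_+^2$ for any Lipschitz monotone maps $g$.
\end{example}

Condition~\eqref{eq:C} is preserved by sums. The following theorem shows that strict dissipation is preserved as well.

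\begin{theorem}\label{thm:cone}
Let $n\ge2$ and $\alpha_1,\dots,\alpha_m>0$. Cost addition is a scheme. If $S_1,\dots,S_m\in\Sb$ are $\delta$-passive, then so is their hybrid~\eqref{eq:infconv}, and the same holds for weak $\delta$-passivity. Hence the costs of all monotone $\delta$-passive rules form a convex cone.
\end{theorem}

\begin{example}
Let $n=3$ and $\lambda=(1,18,1)$. Both $S^\lambda$ and $S^{\Sm}$ are $\delta$-passive. Under the constant payoff $p=(0,1,2)$, their sum equals $4.5x_1+18.5x_2$, and its flow at $x=e_1$ is $(-4,1,3)$. The storage increases at rate $1/2$, so $S^\lambda+S^{\Sm}\notin\Pb$. Multiplying $p$ by $a/b$ shows that $aS^\lambda+bS^{\Sm}\notin\Pb$ for all $a,b>0$.

In contrast, $R+R^\lambda$ is the cost of a $\delta$-passive rule for every $n$, every $\lambda$ and every monotone $\delta$-passive rule with cost $R$. This hybrid can be realized with revision rates at most $\lambda_i$, by~\eqref{eq:rates} below. It retains every flow of the original rule that respects these limits.
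\end{example}

To solve the Main Problem, we define a preorder on $\C$ for each nonzero $w\in\E$:
\[
r\preceq_w\tilde r\quad\Longleftrightarrow\quad r(\theta w)\le\tilde r(\theta w)\ \text{ and }\ r(-\theta w)\ge\tilde r(-\theta w)\quad\text{for all }\theta\ge0 .
\]
Applying~\eqref{eq:C} in both directions along a segment shows that it is equivalent to
\begin{equation}\label{eq:C2}
R(x,\cdot)\preceq_{y-x}R(y,\cdot)\qquad\text{for all distinct }x,y\in\Xo .
\end{equation}

\begin{theorem}\label{thm:main}
For any $n\ge2$ and any scheme $H$, the following are equivalent.
\begin{itemize}
\item[(i)] The hybrid of $\delta$-passive rules in $\Sb$ is always weakly $\delta$-passive.
\item[(ii)] The hybrid of rules in $\Pb$ is always in $\Pb$.
\item[(iii)] For all nonzero $w\in\E$, all $\tau\ge0$ and $x$ with $x,\ x+\tau w\in\Xo$, and all $r_k,\tilde r_k\in\C$,
\[
r_k\preceq_w\tilde r_k\ \text{ for every }k\quad\Longrightarrow\quad H_x(r_1,\dots,r_m)\preceq_wH_{x+\tau w}(\tilde r_1,\dots,\tilde r_m).
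\]
\end{itemize}
In particular, under such a scheme, the hybrid cost of a flow $v\ne0$ depends only on the state and on the component costs along the line $\R v$.
\end{theorem}

Under a locality assumption the answer becomes explicit. Call $r\in\C$ \emph{regular} if $r$ and $r^*$ are both finite and differentiable. Regular costs are dense in $\C$, by Moreau regularization of $r$ and $r^*$. Write $r=H_x(r_1,\dots,r_m)$. We call $H$ \emph{payoff-local} or \emph{flow-local} if, for regular components and nonzero arguments, we have respectively
\[
\nabla r^*(p)=\Gamma\big(x,p,\nabla r_1^*(p),\dots,\nabla r_m^*(p)\big)\quad\text{or}\quad
\nabla r(v)=\Gamma\big(x,v,\nabla r_1(v),\dots,\nabla r_m(v)\big).
\]
Here $\Gamma(x,a,b_1,\dots,b_m)$ is continuously differentiable on the set where $a'b_k>0$ for all $k$. A payoff-local scheme, such as rate addition, uses only what the components would do at the current payoffs. We call $H$ \emph{unanimous} if $H_x(r,\dots,r)=r$.

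\begin{corollary}\label{cor:local}
Let $n\ge3$, and let $H$ be a unanimous scheme that preserves weak $\delta$-passivity.
\begin{itemize}
\item[(a)] If $H$ is payoff-local, then it always returns one fixed component.
\item[(b)] If $H$ is flow-local, then it is cost addition over a fixed subset of the components, with constant weights that sum to one.
\end{itemize}
\end{corollary}

Rate addition does preserve $\delta$-passivity within particular families, such as the two cones of~\cite{CCMNS}. Our last theorem limits how large these families can be.

\begin{theorem}\label{thm:thin}
If $n=2$, then $\Pb$ is closed under rate addition. If $n\ge3$, then for every $S_0\in\Sb$ the set
\[
\{S\in\Pb:\ S_0+S\in\Pb\}
\]
is closed and nowhere dense in $\Pb$. Consequently, for $n\ge3$, every subset of $\Pb$ that is closed under rate addition is nowhere dense in $\Pb$, and the $\delta$-passive rules outside it are dense in $\Pb$.
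\end{theorem}

Thus, with three or more strategies, no rule in $\Sb$ can be added to all monotone $\delta$-passive rules without loss of passivity. This includes best response.

\section{Auxiliary Results and Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
(a) Start at $x$ and move the payoff linearly from $p$ to $q$ in time $\tau$. Integrate~\eqref{eq:diss} and let $\tau\to0$. The state converges uniformly to $x$, so upper semicontinuity and Fatou's lemma give
\[
S(x,q)-S(x,p)\le\int_0^1\max_{u\in\V(x,\,p+\theta(q-p))}u'(q-p)\,d\theta\le w'(q-p)
\]
for every $w\in\V(x,q)$. The last step uses monotonicity. Hence $S(x,\cdot)$ is convex and $\V\subset\partial_pS$.

If some $v\in\partial_pS(x,q)$ were outside $\V(x,q)$, there would be $\pi$ with $v'\pi>\max_{u\in\V(x,q)}u'\pi$. But every $u\in\V(x,q+\epsilon\pi)$ with $\epsilon>0$ satisfies $u'\pi\ge v'\pi$, contradicting upper semicontinuity. So $\V=\partial_pS$, and $S(x,0)=0$ gives uniqueness.

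(b) If $x\in\B(q)$, convexity gives $S(x,(1-\epsilon)p+q)\le(1-\epsilon)S(x,p)+\epsilon S(x,q/\epsilon)$, and the last term is zero. This proves~\eqref{eq:rec} and hence $\partial_pS\subset\E$. The map $\partial_pS$ is monotone in $p$ and upper semicontinuous, with nonempty compact convex values.

Given $x$ and $i$, choose $\bar x\in\X$ with $\bar x_i=0$ and $\|x-\bar x\|\le2x_i$. Then $\bar x\in\B(-e_i)$. If $L$ is a local Lipschitz constant of $S$, then~\eqref{eq:rec} at $\bar x$ gives, for $v\in\partial_pS(x,p)$,
\[
v_i\ge S(x,p)-S(x,p-e_i)\ge-4Lx_i .
\]
So $\Xo$ is forward invariant, and $v$ is generated by the locally bounded rates
\begin{equation}\label{eq:rates}
\mathcal T_{ij}=\frac{[v_i]_-}{x_i}\cdot\frac{[v_j]_+}{\sum_l[v_l]_+},\qquad 0/0:=0.
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

The first lemma translates the dissipation inequality into an inequality for costs. Its proof uses payoffs that pull the state along a straight line.

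\begin{lemma}\label{lem:track}
Let $S\in\Sb$ and let $P\ge0$ be continuous. The following are equivalent.
\begin{itemize}
\item[(a)] Inequality~\eqref{eq:diss} holds along all solutions.
\item[(b)] Inequality~\eqref{eq:diss} holds along all solutions in $\Xo$.
\item[(c)] As $\tau\downarrow0$, uniformly for bounded $p,v$ and for $x$ with $x,\ x+\tau v\in\X$,
\begin{equation}\label{eq:star}
R(x+\tau v,v)\ge p'v-S(x,p)+\tau P(x,p)-o(\tau).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Clearly (a) implies (b). Assume (b), and first let $x\in\Xo$. Put $y=x+\tau v$ and $\kappa=\tau^{-1/2}$. Let $\xi$ be a solution from $\xi(0)=x$ under the payoffs
\[
\pi(t)=p+\kappa\big(x+tv-\xi(t)\big).
\]
It stays in $\Xo$. While $\|\pi-p\|\le1$, the velocity $\dot\xi$ is bounded. Hence, for small $\tau$, we have $\|\pi-p\|=O(\sqrt\tau)$ and $\|\xi-x\|=O(\tau)$ on $[0,\tau]$.

Since $\dot\xi=v-\dot\pi/\kappa$, we have $\dot\xi'\dot\pi=v'\dot\pi-\|\dot\pi\|^2/\kappa$. Put $q=\pi(\tau)$. Integrating~\eqref{eq:diss} and using the Cauchy--Schwarz inequality gives
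\[
S(\xi(\tau),q)-S(x,p)\le v'(q-p)-\frac{\|q-p\|^2}{\kappa\tau}-\tau P(x,p)+o(\tau).
\]
Also $y-\xi(\tau)=(q-p)/\kappa$, so replacing $\xi(\tau)$ by $y$ changes $S$ by at most $L\|q-p\|/\kappa$. For every real $a$,
\[
\frac{La}{\kappa}-\frac{a^2}{\kappa\tau}\le\frac{L^2\tau}{4\kappa}=o(\tau).
\]
Therefore
\[
\max_{\|q-p\|\le1}\big(q'v-S(y,q)\big)\ge p'v-S(x,p)+\tau P(x,p)-o(\tau).
\]
The error is uniform, and the other terms are continuous in $(x,v)$. Contracting $x$ and $y$ toward the barycenter of $\X$ thus extends the inequality to boundary states. This proves (c).

Assume (c). Write $s(t)=S(x(t),p(t))$. Consider $t>0$ at which $x$, $p$ and $s$ are differentiable and $v=\dot x(t)$ satisfies (EDM). If $x_i(t)=0$ then $v_i=0$, so $x(t)-\tau v\in\X$ for small $\tau$. Apply~\eqref{eq:star} at the pair $(x(t)-\tau v,\ p(t-\tau))$. Its left side equals $p(t)'v-s(t)$. Since $S$ is locally Lipschitz, we obtain
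\[
p(t)'v-s(t)\ge p(t-\tau)'v-s(t-\tau)+\tau P(x(t),p(t))-o(\tau).
\]
Dividing by $\tau$ and letting $\tau\to0$ gives~\eqref{eq:diss}.
\end{proof}

Costs may be infinite, so we compare them through a finite quantity. For $r\in\C$ and $w\neq0$, define
\[
\sigma_{r,w}(\ell)=\min\{r^*(p):\ p\in\E,\ p'w=\ell\}.
\]

\begin{lemma}\label{lem:order}
We have $r\le\tilde r$ on the ray $\R_{\ge0}w$ if and only if $\sigma_{r,w}\ge\sigma_{\tilde r,w}$ on $[0,\infty)$. The relation $\preceq_w$ is closed in $\C\times\C$, and the set of rules satisfying~\eqref{eq:C2} is closed in $\Sb$.
\end{lemma}

\begin{proof}
The functions $\theta\mapsto r(\theta w)$ and $\sigma_{r,w}$ are conjugate to each other. Both are nonnegative and vanish at zero. For nonnegative arguments, each supremum defining the conjugate may therefore be restricted to $[0,\infty)$. This gives the first claim.

For $\|p\|\ge1$, convexity gives $r^*(p)\ge\|p\|\min_{\|q\|=1}r^*(q)$. So the minimizers defining $\sigma_{r,w}(\ell)$ stay bounded along a convergent sequence in $\C$. Hence $\sigma_{r,w}(\ell)$ is continuous in $r$, which gives the other claims.
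\end{proof}

We now prove Theorem~\ref{thm:test}. If~\eqref{eq:C} holds, then~\eqref{eq:star} holds with $P=0$ at interior states. The last paragraph of the proof of Lemma~\ref{lem:track} then gives statement (b) of that lemma, and hence (a).

Conversely, let $S\in\Pb$. By Proposition~\ref{prop:rules}, $S$ is its own storage function. Fix distinct $x,y\in\Xo$ and $\ell>0$, and put $w=y-x$ and $x_t=x+tw$ for $t\in[0,1]$. Let $p_t$ minimize $S(x_t,\cdot)$ subject to $p'w=\ell$, with value $\sigma(t)$. The $p_t$ are bounded and $\sigma$ is bounded away from zero.

Optimality gives $\theta_t$ with $\theta_tw\in\partial_pS(x_t,p_t)$. The $\theta_t$ are bounded, and $\theta_t\ell\ge\sigma(t)$ bounds them away from zero. Apply~\eqref{eq:star} at $(x_t,p_t)$ with $v=\theta_{t+h}w$ and $\tau=h/\theta_{t+h}$. This gives
\[
\theta_{t+h}\ell-\sigma(t+h)=R(x_{t+h},v)\ge\theta_{t+h}\ell-\sigma(t)-o(h),
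\]
uniformly in $t$. Summing over finer and finer partitions of $[0,1]$ yields $\sigma(1)\le\sigma(0)$. By Lemma~\ref{lem:order}, $R(x,\cdot)\le R(y,\cdot)$ on $\R_{\ge0}w$, which is~\eqref{eq:C}. \qed

\subsection{Proof of Theorem~\ref{thm:cone}}

We first show that, for $p^k\in\E$ and uniformly in $x$,
\begin{equation}\label{eq:bounded}
\text{bounds on }\sum_k\alpha_kp^k\text{ and }\sum_k\alpha_kS_k(x,p^k)\text{ imply a bound on each }p^k .
\end{equation}
Otherwise there is a sequence along which $\varrho=\max_k\|p^k\|\to\infty$, $x\to\bar x$ and $p^k/\varrho\to q^k$, with some $q^j\ne0$. Convexity gives $S_k(x,p^k/\varrho)\le S_k(x,p^k)/\varrho\to0$, so $\bar x\in\B(q^k)$ for every $k$. Since $\sum_k\alpha_kq^k=0$, we also have $\bar x\in\B(-q^j)$. All entries of $q^j$ are then equal, so $q^j=0$, a contradiction.

Thus the minimum in~\eqref{eq:infconv} is attained, and the optimal splits $(p^k)$ are locally bounded. An optimal split at one point gives a feasible split at a nearby point after adjusting $p^1$, so $S$ is locally Lipschitz. It is convex in $p$, with conjugate $\sum_k\alpha_kR_k$. It vanishes exactly when some split has $x\in\B(p^k)$ for all $k$, that is, when $x\in\B(p)$. Hence $S\in\Sb$. Continuity on $\C^m$ follows from the coercivity bound in the proof of Lemma~\ref{lem:order}, so cost addition is a scheme.

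Now let $S_k$ satisfy~\eqref{eq:diss} with $P_k$. Define
\[
P_0(x,p)=\min\Big\{\sum_k\alpha_kP_k(x,p^k):\ (p^k)\text{ is an optimal split of }p\text{ at }x\Big\}.
\]
This function is lower semicontinuous, because limits of optimal splits are optimal. Therefore
\[
P(x,p)=\inf_{y,q}\big(P_0(y,q)+\|x-y\|+\|p-q\|\big)
\]
is continuous, satisfies $0\le P\le P_0$, and has the same zeros as $P_0$.

Write~\eqref{eq:star} for $S_k$ at $(x,p^k)$, where $(p^k)$ is an optimal split. Multiply by $\alpha_k$ and add. The result implies~\eqref{eq:star} for $S$ and $P$, so~\eqref{eq:diss} holds by Lemma~\ref{lem:track}. If every $S_k$ is $\delta$-passive, then $P_0$ vanishes exactly where $S$ does. \qed

\begin{lemma}\label{lem:dense}
The $\delta$-passive rules whose costs are strongly convex in $v$, uniformly in $x$, are dense in $\Pb$.
\end{lemma}

\begin{proof}
Given $S\in\Pb$, let $S^\epsilon$ have cost $R+\epsilon R^{\Sm}$, which is uniformly strongly convex. Use the preceding proof with $P_1=0$ and with Smith's dissipation as $P_2$. If $x\in\B(p)$, then $P_0(x,p)=0$. If $x\notin\B(p)$, then each $v\in\partial_pS^\epsilon(x,p)$ is nonzero and equals $\nabla_pS^{\Sm}(x,p^2)$ for every optimal split. So $x\notin\B(p^2)$ and $P_0(x,p)>0$. Hence $S^\epsilon$ is $\delta$-passive.

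By homogeneity,
\[
S^\epsilon(x,p)=\min_q\big(S(x,p-q)+S^{\Sm}(x,q)/\epsilon\big)\le S(x,p).
\]
As $\epsilon\downarrow0$, the minimizers stay bounded by~\eqref{eq:bounded}, and their limit points $q$ satisfy $x\in\B(q)$. For these, \eqref{eq:rec} gives $S(x,p-q)\ge S(x,p)$. So $S^\epsilon$ increases to $S$, and the convergence is locally uniform by Dini's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For necessity, we must construct rules in $\Pb$, defined on the whole simplex, that have prescribed costs at two nearby states. We do this by perturbing costs.

\begin{lemma}\label{lem:pert}
Let $S\in\Pb$ have a cost that is $\mu$-strongly convex in $v$ at every state. Let $Q:\X\times\E\to\R$ be smooth and vanish for $v$ outside a compact subset of $\E\setminus\{0\}$. Suppose that
\[
\|\nabla_v^2Q\|\le\mu/2\qquad\text{and}\qquad v'\nabla_xQ\ge0 .
\]
Then $R+Q$ is the cost of a rule $\tilde S\in\Pb$, and $|\tilde S-S|\le\sup|Q|$.
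\end{lemma}

\begin{proof}
The function $R+Q$ is closed and strongly convex in $v$. Let $\tilde S$ be its conjugate, for which the stated bound is immediate. The zeros of $\tilde S(x,\cdot)$ are the subgradients of $R+Q$ at $v=0$. Since $Q=0$ near $v=0$, they are the zeros of $S(x,\cdot)$. Also $R+Q$ satisfies~\eqref{eq:C}. By Theorem~\ref{thm:test}, it remains to show that $\tilde S$ is Lipschitz in $x$, uniformly for bounded $p$.

Let $v$ attain $\tilde S(x,p)$ and put $q=p-\nabla_vQ(x,v)$, so that $v=\nabla_pS(x,q)$. Put $u=\nabla_pS(y,q)$. The functions $S(x,\cdot)$ and $S(y,\cdot)$ have $1/\mu$-Lipschitz gradients and differ by $O(\|x-y\|)$ on bounded sets. Comparing their difference quotients with step $\|x-y\|^{1/2}$ gives $\|u-v\|^2=O(\|x-y\|)$. Using $u$ as a candidate for $\tilde S(y,p)$, we get
\begin{align*}
\tilde S(y,p)-\tilde S(x,p)\ge{}&\big[S(y,q)-S(x,q)\big]-\big[Q(y,u)-Q(x,u)\big]\\
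&-\big[Q(x,u)-Q(x,v)-\nabla_vQ(x,v)'(u-v)\big].
\end{align*}
Each bracket is $O(\|x-y\|)$. Exchanging $x$ and $y$ completes the proof.
\end{proof}

Fix a unit vector $w\in\E$. We call $\rho:\E\to\R$ a \emph{$w$-increment} if it is smooth, has compact support in $\E\setminus\{0\}$, and satisfies $(w'v)\rho(v)\ge0$ on a neighborhood of the line $\R w$. Away from that line its sign is unrestricted. The next lemma inserts an increment of fixed size over an arbitrarily short distance.

\begin{lemma}\label{lem:insert}
Let $\rho$ be a $w$-increment and $\mu>0$. There are $\epsilon_0,C>0$ with the following property. Suppose $S\in\Pb$ has a $\mu$-strongly convex cost, $0<\epsilon\le\epsilon_0$, $h>0$, and $x,\ x+hw\in\Xo$. Then there is $\tilde S\in\Pb$ with $|\tilde S-S|\le C\epsilon$ and
\[
\tilde R(x,\cdot)=R(x,\cdot),\qquad\tilde R(x+hw,\cdot)=R(x+hw,\cdot)+\epsilon\rho .
\]
\end{lemma}

\begin{proof}
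We first find a smooth $G:\E\to\E$, supported in $\operatorname{supp}\rho$, such that
\[
w'G(v)=\rho(v),\qquad v'G(v)\ge0 .
\]
Near the line $\R w$, the field $\rho(v)w$ has these properties. Off the line, so does
\[
\rho(v)\,\frac{\|v\|^2w-(w'v)v}{\|v\|^2-(w'v)^2}.
\]
A partition of unity combines the two.

Let $c\ge0$ be smooth, compactly supported in $\E\setminus\{0\}$, and equal to one on $\operatorname{supp}\rho$. Let $\chi:\E\to[0,1]$ be smooth, equal to one for $\|z\|\le2$ and to zero for $\|z\|\ge3$. Let $\varphi(z)=\int_0^{\|z\|}b$, where $b$ is smooth, zero on $[0,1]$, has positive derivative on $(1,4)$, and is constant afterwards. Then $\varphi$ is convex, its gradient is bounded and vanishes for $\|z\|\le1$, and $\nabla^2\varphi$ is positive definite for $2\le\|z\|\le3$. Define
\[
Q_0(z,v)=\chi(z)\,z'G(v)+\Lambda\,c(v)\,v'\nabla\varphi(z).
\]
We have $Q_0(0,\cdot)=0$ and $Q_0(w,\cdot)=\rho$. Moreover,
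\[
v'\nabla_zQ_0=\chi\,v'G+(v'\nabla\chi)(z'G)+\Lambda\,c\,v'\nabla^2\varphi\,v .
\]
The first and last terms are nonnegative. The middle term is supported on a compact set on which $c\,v'\nabla^2\varphi\,v$ is positive. Fix $\Lambda$ so large that the sum is nonnegative everywhere.

Both $Q_0$ and $\nabla_v^2Q_0$ are bounded on $\E\times\E$. Hence Lemma~\ref{lem:pert} applies to
\[
Q(y,v)=\epsilon\,Q_0\big((y-x)/h,\,v\big)
\]
for all $\epsilon$ below a threshold that does not depend on $S$, $x$ or $h$.
\end{proof}

Call $r\in\C$ \emph{tame} if it is strongly convex and is infinite outside a bounded set.

\begin{lemma}\label{lem:base}
Let $r$ be tame and $\mu$-strongly convex, and let $K\subset\Xo$ be compact. Some rule in $\Pb$ has a $\mu$-strongly convex cost that equals $r$ at every state in $K$.
\end{lemma}

\begin{proof}
Take $R=r+R^\lambda$. If all $\lambda_i$ are large, then $R^\lambda(x,\cdot)$ vanishes on the domain of $r$ for $x\in K$. The conjugate of $R$ is $\min_q(r^*(q)+S^\lambda(x,p-q))$, which lies in $\Sb$ because $r^*$ is coercive and vanishes only at zero. Both terms of $R$ satisfy~\eqref{eq:C}.
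\end{proof}

\begin{lemma}\label{lem:approx}
If $r\preceq_w\tilde r$, then there are tame costs $r^j\to r$ and $\tilde r^j\to\tilde r$ such that $\tilde r^j=r^j+\rho^j$ for $w$-increments $\rho^j$. In particular, tame costs are dense in $\C$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

We can now prove Theorem~\ref{thm:main}. Statement (iii) implies (ii) by~\eqref{eq:C2}, and (ii) clearly implies (i). To see that (i) implies (ii), approximate the components by Lemma~\ref{lem:dense}. Then pass to the limit in~\eqref{eq:C2}, using continuity of $H$ and Lemma~\ref{lem:order}.

Assume (ii), and normalize $\|w\|=1$. Since $\preceq_w$ is transitive, it is enough to prove (iii) when only the state changes and when only one cost changes.

\emph{Step 1: changing the state.} Let $r_1,\dots,r_m$ be tame. By Lemma~\ref{lem:base}, there are rules in $\Pb$ that have these costs at both $x$ and $x+\tau w$. Applying~\eqref{eq:C2} to their hybrid gives
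\[
H_x(r_1,\dots,r_m)\preceq_wH_{x+\tau w}(r_1,\dots,r_m).
\]
Density and Lemma~\ref{lem:order} extend this to all costs.

\emph{Step 2: changing one cost.} Consider the first component. By Lemmas~\ref{lem:order} and~\ref{lem:approx}, we may assume that all costs are tame and that $\tilde r_1=r_1+\rho$ for a $w$-increment $\rho$. The costs $r_1+\theta\rho$, for $\theta\in[0,1]$, are convex combinations of $r_1$ and $\tilde r_1$. They are thus tame, with a common modulus $\mu$. Choose an integer $J$ with $\epsilon=1/J\le\epsilon_0$.

Fix $\theta\in\{0,\epsilon,\dots,1-\epsilon\}$. By Lemma~\ref{lem:base}, there are rules in $\Pb$ whose costs near $x$ are $r_1+\theta\rho,\ r_2,\dots,r_m$. Modify the first of them by Lemma~\ref{lem:insert}. Applying~\eqref{eq:C2} to the resulting hybrid gives, for all small $h>0$,
\[
H_x(r_1+\theta\rho,\,r_2,\dots,r_m)\preceq_wH_{x+hw}\big(r_1+(\theta+\epsilon)\rho,\,r_2,\dots,r_m\big).
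\]
Let $h\to0$ and chain the $J$ relations. We obtain $H_x(r_1,r_2,\dots,r_m)\preceq_wH_x(\tilde r_1,r_2,\dots,r_m)$, which completes the proof of (iii).

Finally, two costs agree on $\R v$ exactly when each precedes the other in $\preceq_v$. The last assertion of the theorem therefore follows from (iii) with $\tau=0$. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

Let $f_k=r_k^*$ in case (a) and $f_k=r_k$ in case (b). If $a'b_k>0$, there is a positive definite quadratic $f_k$ with $\nabla f_k(a)=b_k$. Small smooth perturbations near $a$ keep it regular, keep this gradient, and let its Hessian $B_k$ at $a$ range over an open set.

The Hessian $\partial_a\Gamma+\sum_k(\partial_{b_k}\Gamma)B_k$ of the output is symmetric. Hence $(\partial_{b_k}\Gamma)B$ is symmetric for every symmetric $B$, which forces $\partial_{b_k}\Gamma=c_kI$ for a scalar function $c_k$. In orthonormal coordinates on $\E$, the $i$-th entry of $\Gamma$ then depends on $b_1,\dots,b_m$ only through their $i$-th entries. So does $c_k$, and this holds for each $i$. Since $\dim\E\ge2$, $c_k$ does not depend on $b_1,\dots,b_m$. With unanimity, we get
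\[
\Gamma=\sum_kc_k(x,a)\,b_k,\qquad\sum_kc_k=1 .
\]

(a) Suppose that $b_k$ is not parallel to the nonzero vector $v=\Gamma(x,p,b_1,\dots,b_m)$. Take quadratic components as above. Let $\chi$ be a smooth cutoff that equals one near $b_k$ and vanishes on all lines $\R u$ with $u$ near $v$. For $\tilde b$ close to $b_k$, add $\chi(u)\,(p-\nabla r_k(\tilde b))'u$ to $r_k(u)$. The new cost is regular, and its flow at $p$ is $\tilde b$.

By Theorem~\ref{thm:main}, the hybrid cost is unchanged near $v$, so the hybrid flow at $p$ is still $v$. Hence $c_k(x,p)=0$. It follows that if $c_k(x,p)\ne0$, then $\sum_lc_lb_l$ is parallel to $b_k$ for all admissible $b_l$, and so $c_l=0$ for $l\neq k$. Thus $(c_1,\dots,c_m)$ is a coordinate vector at each point of the connected set $\Xo\times(\E\setminus\{0\})$, and it is constant by continuity.

(b) The matrix $\partial_a\Gamma=\sum_kb_k(\nabla_ac_k)'$ is symmetric for an open set of $(b_k)$, so $\nabla_ac_k=0$. Hence $H_x=\sum_kc_k(x)r_k$ on regular costs. Take $r_k=\beta_k\|v\|^2$ with arbitrary $\beta_k>0$. Then $\sum_kc_k(x)\beta_k$ is positive, and by Theorem~\ref{thm:main} it is nondecreasing in every direction. So the $c_k$ are nonnegative constants.

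In both cases, continuity extends the conclusion from regular costs to all of $\C^m$. \qed

\subsection{Proof of Theorem~\ref{thm:thin}}

If $n=2$, then $\sigma_{r,w}(\ell)=r^*(\ell w/\|w\|^2)$ is linear in $r^*$. By Lemma~\ref{lem:order}, rate addition preserves~\eqref{eq:C2}.

Let $n\ge3$. The set in the statement is closed by Lemma~\ref{lem:order} and Theorem~\ref{thm:test}. Suppose that it contains a nonempty open subset $U$ of $\Pb$. By Lemma~\ref{lem:dense}, some $S\in U$ has a uniformly strongly convex cost. Fix $x\in\Xo$ and write $r=R(x,\cdot)$ and $r_0=R_0(x,\cdot)$.

Choose $v\ne0$ in the interior of the domain of $r$, at which $r$ is differentiable. Then $p=\nabla r(v)$ is nonzero, and so is any $v_0\in\partial r_0^*(p)$. We may assume that $p\in\partial r(v)$ with $v$ not parallel to $v_0$. Indeed, if they are parallel, choose $\tilde v$ near $v$ and off that line, and $\tilde p\in\partial r(\tilde v)$. Then $\tilde p$ is near $p$. Add to $R$ the term $\chi(u)(p-\tilde p)'u$, where $\chi$ is a fixed cutoff that equals one near $v$ and zero near the origin. By Lemma~\ref{lem:pert}, the new rule is in $U$ if $\tilde v$ is close enough to $v$. Its cost is still strongly convex, and $\tilde v$ takes the role of $v$.

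Put $u=v+v_0$ and $w=u/\|u\|$. Since $v\notin\R w$, there is a $w$-increment $\rho$ with $\rho(v)<0$. Fix $\epsilon$ so small that the rule $\tilde S$ of Lemma~\ref{lem:insert} lies in $U$ for every small $h$, and that Lemma~\ref{lem:pert} applies to $Q=\epsilon\rho$. The latter ensures that $R(x+hw,\cdot)+\epsilon\rho$ converges to $\tilde r=r+\epsilon\rho$ in $\C$ as $h\to0$.

Apply~\eqref{eq:C2} to $S_0+\tilde S$ at $x$ and $x+hw$, and let $h\to0$. This gives
\[
(r^*+r_0^*)^*(u)\le(\tilde r^*+r_0^*)^*(u).
\]
The left side equals $r(v)+r_0(v_0)$, because $v$ and $v_0$ are subgradients at the same payoff $p$. By Fenchel's inequality, the right side is at most $\tilde r(v)+r_0(v_0)$. Hence $\rho(v)\ge0$, a contradiction.

A nonempty subset of $\Pb$ that is closed under rate addition lies in the set just considered, with $S_0$ any of its members. The last claim follows from Lemma~\ref{lem:dense}. \qed

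\section{A Population Model for Cost Addition}\label{sec:types}

Rate addition describes agents who draw a rule anew at each revision. Cost addition arises when agents keep their rules and are rewarded for keeping their type in line with the whole population.

Let a fraction $\alpha_k>0$ of the agents follow $S_k\in\Pb$, with $\sum_k\alpha_k=1$. Let $x^k$ be the state of type $k$, and let $x=\sum_k\alpha_kx^k$. For a gain $\kappa>0$, consider
\begin{equation}\label{eq:types}
\dot x^k\in\partial_pS_k(x^k,p^k),\qquad p^k=\mathcal F(x)+\kappa(x-x^k),\qquad x^k(0)=x(0).
\end{equation}
The added term favors strategies that are less common within a type than in the population.

\begin{proposition}
Let $\mathcal F$ be Lipschitz and contractive. Every sequence of solutions of~\eqref{eq:types} with $\kappa\to\infty$ has a subsequence along which all $x^k$ converge, locally uniformly in time, to a common solution of $\dot x\in\partial_pS(x,\mathcal F(x))$, where $S$ is given by~\eqref{eq:infconv}.
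\end{proposition}

\begin{proof}
We may take $p=\mathcal F(x)$ in $\E$. Note that $\sum_k\alpha_kp^k=p$. Adding the dissipation inequalities gives
\[
\frac d{dt}\sum_k\alpha_kS_k(x^k,p^k)\le\dot x'\dot p-\kappa\sum_k\alpha_k\|\dot x^k-\dot x\|^2,\qquad\dot x'\dot p\le0 .
\]
So the total storage is bounded and $\dot x^k-\dot x\to0$ in $L^2$. On bounded intervals, $x^k-x\to0$ uniformly. The argument for~\eqref{eq:bounded} then applies, because the $x^k$ have the same limit points, and it bounds the $p^k$. The velocities are therefore bounded. Along a subsequence, $x$ converges locally uniformly and $\dot x$ converges weakly.

Fix $\pi\in\E$ and let $(\pi^k)$ be an optimal split of $\pi$ at $x(t)$. Add the subgradient inequalities
\[
S_k(x^k,\pi^k)\ge S_k(x^k,p^k)+(\dot x^k)'(\pi^k-p^k)
\]
with weights $\alpha_k$, and replace $(x^k,\dot x^k)$ by $(x,\dot x)$. This gives
\[
S(x,\pi)\ge S(x,p)+\dot x'(\pi-p)-O\Big(\sum_k\big(\|x^k-x\|+\|\dot x^k-\dot x\|\big)\Big).
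\]
Integrate over an arbitrary bounded interval and pass to the limit. Letting $\pi$ range over a countable dense set shows that the limit satisfies $\dot x\in\partial_pS(x,p)$ almost everywhere.
\end{proof}

\section{Conclusions}

For monotone rules, weak $\delta$-passivity is a linear condition on the switching cost. This allowed us to characterize the continuous, state-by-state schemes that preserve it. Under cost addition, all monotone $\delta$-passive rules form one convex cone. Under rate addition, the weakly $\delta$-passive ones form a cone when there are two strategies, while with three or more strategies each such cone is nowhere dense.

Our results do not cover rules that fail to be monotone, such as pairwise comparison rules whose rates decrease at large payoff differences. In particular, they do not address the sums involving such rules that are discussed at the end of~\cite{CCMNS}. A rule that is not monotone is no longer determined by its cost, so extending Theorem~\ref{thm:main} to those rules will require a finer description of them.

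\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:approx}}

Let $r\preceq_w\tilde r$ with $\|w\|=1$. Fix $\gamma\in(0,1)$ and put $B=2/\gamma$. Choose $\beta\in(0,1)$ such that $r,\tilde r\le\gamma$ for $\|v\|\le4\beta$. Let $a:\R\to[0,\infty)$ be smooth and convex, zero on $(-\infty,\beta]$ and greater than $2$ on $[2\beta,\infty)$. Choose $\eta>0$ with $\eta(1+a(B))\le\gamma$.

\textbf{Step 1: finite approximations.} Define
\[
f_0(v)=\max_{\|p\|\le1/\gamma}\big(p'v-r^*(p)\big),
\]
and define $\tilde f_0$ in the same way from $\tilde r$. These are nonnegative Lipschitz convex minorants of $r$ and $\tilde r$.

For each $\theta\in[0,B]$ we have $\tilde r(\theta w)\ge f_0(\theta w)$, so some affine minorant of $\tilde r$ exceeds $f_0-\eta$ at $\theta w$. It can be chosen nonpositive on the negative ray $\R_{\le0}w$. Indeed, if $f_0(\theta w)<\eta$ we take the zero function. Otherwise the minorant is positive at $\theta w$ and nonpositive at $0$, so it increases along $w$.

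By compactness, finitely many of these minorants suffice for all $\theta\in[0,B]$. Let $\tilde f$ be the maximum of them and $\tilde f_0$. It equals $\tilde f_0$ on the negative ray. Construct $f$ from $f_0$ symmetrically, exchanging the two costs and the two rays. Then $f_0\le f\le r$ and $\tilde f_0\le\tilde f\le\tilde r$, and
\[
\tilde f(\theta w)\ge f(\theta w)-\eta,\qquad f(-\theta w)\ge\tilde f(-\theta w)-\eta,\qquad0\le\theta\le B .
\]

\textbf{Step 2: smoothing.} Let $g$ and $\tilde g$ be mollifications of $[f-\gamma]_+$ and $[\tilde f-\gamma]_+$ with a symmetric nonnegative kernel. Take its radius below $\beta$, and so small that mollification raises each function by at most $\eta$. Then $g$ and $\tilde g$ are smooth, convex and nonnegative, and they vanish for $\|v\|\le3\beta$. Put
\[
\rho_0(v)=\tilde g(v)-g(v)+\eta\big(a(w'v)-a(-w'v)\big).
\]
This function vanishes near $0$ and satisfies $(w'v)\rho_0(v)\ge0$ for $\|v\|<3\beta$. For $2\beta\le\theta\le B$, we have $\rho_0(\theta w)\ge-2\eta+\eta a(\theta)>0$, and likewise $\rho_0(-\theta w)<0$. Multiply $\rho_0$ by a nonnegative smooth cutoff that equals one for $\|v\|\le1/\gamma$ and is supported in $\|v\|<B$. The product $\rho^\gamma$ is a $w$-increment.

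\textbf{Step 3: convergence.} For $\|v\|\le1/\gamma$, define
\[
r^\gamma(v)=g(v)+\eta\,a(-w'v)+\gamma\|v\|^2,\qquad\tilde r^\gamma(v)=\tilde g(v)+\eta\,a(w'v)+\gamma\|v\|^2,
\]
and let both be infinite elsewhere. These costs are tame, and $\tilde r^\gamma=r^\gamma+\rho^\gamma$.

Since $r^\gamma\ge f_0-\gamma$, we have $(r^\gamma)^*(p)\le r^*(p)+\gamma$ for $\|p\|\le1/\gamma$. Since $r^\gamma(v)\le r(v)+\gamma+\gamma\|v\|^2$ for $\|v\|\le1/\gamma$, we also have $\liminf_{\gamma\to0}(r^\gamma)^*\ge r^*$. So the conjugates converge pointwise, and by convexity they converge locally uniformly. The same holds for $\tilde r^\gamma$. Taking $\tilde r=r$ gives the density claim. \qed

\end{document}
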